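# Certifying conditional screening for ultrahigh-dimensional case-cohort data: a sharp threshold and optimal rates

Claude

*Autonomous unpublished manuscript*

**Abstract**
Screening methods for case-cohort data retain all active covariates under sparsity and signal conditions that an investigator cannot check. We ask whether the data themselves can show that little has been missed. For a proportional hazards model with bounded relative risks and independent censoring, we construct a finite-sample upper confidence bound for the variance of the log relative risk left unexplained by the retained covariates. The bound needs no sparsity. We then determine how small such a bound can be when a fixed retained set has in fact missed nothing. Let $\epsilon$ be the order of the failure rate, $d$ the order of the number of cases, and $\Gamma$ the largest hazard ratio produced by the retained covariates. Suppose that, given these covariates, the relative risk has a log-linear mean and a squared coefficient of variation that changes by at most a factor $\kappa$. If $\Gamma>\kappa$, the optimal order is $\min\{1,1/(\epsilon\sqrt d)\}$. A subcohort of size $\epsilon^2d$ attains it, and for rare diseases a subcohort of smaller order can fail to do so. If $\Gamma\le\kappa$, or if no such assumption is made, the optimal order is $\min\{1,\log(\epsilon^{-1}\log d)/\log d\}$. This requires a mild non-lattice condition on the relative risk and a subcohort of size at least a power of $d$. In the same regime, lattice-valued relative risks admit no consistent bound. The lower bounds hold once the number of discarded covariates reaches the fifth power of the cohort size.

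**Keywords** Case-cohort design · Conditional screening · Frailty · Hidden active covariates · Minimax rate · Sure screening property

## 1 Introduction

When a disease is rare and exposures are costly to assay, measuring every member of a cohort is wasteful. The case-cohort design of Prentice (1986) measures only the cases and a random subcohort. Its theory for a fixed number of covariates goes back to Self and Prentice (1988), and Ni et al. (2016) treated variable selection when that number diverges.

With genomic covariates the dimension $p$ far exceeds the cohort size $n$, and the analysis usually begins with screening (Fan and Lv 2008; Zhao and Li 2012). Marginal screening can discard hidden active covariates, which matter jointly but have little marginal association with the response. Barut et al. (2016) showed that conditioning on covariates already known to be active can expose them. Hong et al. (2018) developed this idea for the Cox model, and Zhang et al. (2021) carried it over to case-cohort data with their weighted procedure CWSIS.

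These papers establish sure screening by assuming that every active covariate is sufficiently visible after conditioning. An investigator who worries about hidden covariates is worried that this very assumption fails. What the investigator needs is a statement, computed from the data, of how much can still be hidden. In other regression models such statements are unavailable without further structure. In linear regression with unknown noise level, dense signal cannot be told from noise when $p$ is much larger than $n^2$ (Ingster et al. 2010; Verzelen and Gassiat 2018). For binary responses, distribution-free confidence intervals for individual risk do not shrink when the covariate law has no atoms (Barber 2020).

Survival data carry more information, because omitted covariates act as a frailty and tend to make hazard ratios fade with time (Keiding et al. 1997). A frailty that is independent of the observed covariates and has finite mean is identifiable (Elbers and Ridder 1982). Horowitz (1999) estimated its distribution, and Kosorok et al. (2004) developed inference for parametric frailty families. Without the moment condition, proportional hazards can survive marginalization (Hougaard 1986). Without restrictions on the individual-level mechanism, a Cox model is compatible with infinitely many forms of heterogeneity (Liu 2026). Independence is not a natural assumption in screening, since a covariate is often hidden precisely because it is correlated with the retained ones. To our knowledge, the existing literature gives no optimal rates for bounding omitted signal without it.

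In this paper we construct such a bound, which we call a certificate, and find its optimal order. We assume bounded individual relative risks and independent censoring. The certificate applies to the output of any screening procedure, computed from the same data. Its precision depends on two numbers. One is the largest hazard ratio $\Gamma$ produced by the retained covariates. The other is an assumed bound $\kappa$ on how unevenly the missed signal is spread across their values, with $\kappa=\infty$ meaning no assumption.

The optimal order changes from parametric to logarithmic exactly at $\Gamma=\kappa$. Above this threshold, and for a fixed retained set, one subcohort member for every $\epsilon^{-2}$ cases gives the same order as assaying the whole cohort. At or below it, the logarithmic order is attained under a non-lattice condition. If the retained covariates carry no risk at all and $p$ is large, no consistent certificate exists. Prior knowledge of active covariates therefore has a second role: its strength decides how well the result of screening can be verified.

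Several tools are borrowed. Our statistic is a relative of the cumulative residual process of Lin et al. (1993). The main analytic lemma is a quantitative form of the classical fact that a bounded non-degenerate law is not infinitely divisible (Lukacs 1970). The lower bounds use moment matching by Gaussian quadrature, as in Wu and Yang (2020), and a no-collision argument of the kind used by Barber (2020).

Section 2 defines the certificate, Sect. 3 gives its properties and the lower bounds, and Sect. 4 discusses limitations. Conditions and proofs are in the Appendix.

## 2 Certifying a retained set for case-cohort data

The cohort consists of $n$ independent subjects, with failure times $T_i$, censoring times $C_i\le\tau$ and covariates $Z_i\in\mathbb R^p$. We see $X_i=\min(T_i,C_i)$ and $\Delta_i=I(T_i\le C_i)$ for everyone. We see $Z_i$ for the cases and for a random subcohort of size $m$. Each subject has a relative risk $V$, with

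$$P(T>t\mid Z,V)=\exp\{-\Lambda_0(t)V\}.\tag{1}$$

The Cox model is the case $V=\exp(\alpha^TZ)$. Our upper bounds do not use this form, and $V$ may also depend on unmeasured variables. We assume $1/L\le V\le L$ and $\epsilon/L\le\Lambda_0(\tau)\le L\epsilon$, with $L$ and $\epsilon$ known. The failure rate is then of order $\epsilon$, and the expected number of cases is of order $d=n\epsilon$. Both $\epsilon$ and $m/n$ may tend to zero.

Let $\mathcal A$ be a retained set, typically the known active covariates together with those selected by screening. Write $W=Z_{\mathcal A}$. The *missed signal* is

$$\theta(\mathcal A)=E\{\operatorname{Var}(\log V\mid W)\}.$$

In the Cox model, every discarded covariate $j$ satisfies

$$\alpha_j^2\,E\{\operatorname{Var}(Z_j\mid Z_{-j})\}\le\theta(\mathcal A).\tag{2}$$

Thus one bound on $\theta(\mathcal A)$ controls all hidden covariates.

Put $v(W)=\operatorname{Var}(V\mid W)/\{E(V\mid W)\}^2$. For finite $\kappa$, condition C4 says that $E(V\mid W)$ is log-linear and that $\operatorname{ess\,sup}v\le\kappa\operatorname{ess\,inf}v$. The classical independent frailty model has $\kappa=1$. For $\kappa=\infty$, condition C4 is void.

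A *score* $R$ is a function $\exp(\beta^TW)$ truncated to $[1/L,L]$. Its error is $\Theta(R)=\operatorname{Var}\{\log(V/R)\}$, and $\theta(\mathcal A)\le\Theta(R)$. Let $\mathcal H$ be the class of intersections of at most three open or closed half-spaces in the space of $W$, including the whole space. Put $F(t,H)=P(T\le t,W\in H)$. For a function $h:[0,\tau]\to[0,L^3\epsilon]$, define

$$\mu_t(H)=F(t,H)-E\big[\{1-e^{-h(t)R}\}I(W\in H)\big].$$

We measure the lack of fit of the score by

$$\delta(R)=\inf_h\ \sup_{t,t'\le\tau,\ H\in\mathcal H}\Big\{\frac{|\mu_t(H)|}{\epsilon}+\frac{|h(t')\mu_t(H)-h(t)\mu_{t'}(H)|}{\epsilon^3}\Big\}.\tag{3}$$

The first term checks the level of risk, and the second checks its trend in time. The leading part of the subcohort sampling error cancels in the second term, which is why a small subcohort suffices.

Two features of the distribution of $R$ matter. We call $R$ *$\rho$-separated*, for $0<\rho<1$, if there are $r_0$ and $r_1$ with

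$$r_1\ge(1+\rho)\kappa r_0,\qquad P(R\le r_0)\ge\rho,\qquad P(R\ge r_1)\ge\rho.\tag{4}$$

We measure the distance of $R$ from lattices by

$$\psi(k)=\min_{1/L\le u\le k}E|\sin(\pi uR)|,\qquad k\ge1.$$

We call $R$ *regular* if $\psi(k)\ge a_0e^{-k/a_0}$ for some $a_0>0$ and all $k\ge1$. By the Riemann–Lebesgue lemma, any law with an absolutely continuous component is regular. So is any law with two atoms whose ratio is irrational and not a Liouville number, because $\psi(k)$ then decays at most polynomially.

To estimate these quantities, put

$$\hat N(t,H)=\frac1n\sum_i\Delta_iI(X_i\le t,W_i\in H),\qquad \bar Y(t)=\frac1n\sum_iI(X_i\ge t).$$

Let $\hat\Lambda$ be the Nelson–Aalen estimator from the whole cohort, and set

$$\hat F(t,H)=\int_0^t\frac{e^{-\hat\Lambda(u)}}{\bar Y(u)}\,\hat N(du,H).$$

This uses covariates from the cases only. Define $\hat\delta$ and $\hat\psi$ by replacing $F$ with $\hat F$ and expectations over $W$ with subcohort averages.

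Let $\mathcal S$ be a fixed family of candidate sets, each with between $1$ and $q$ elements. For a confidence level $1-\gamma$, put

$$\ell=q+\log(|\mathcal S|/\gamma),\qquad e_n=K_0\sqrt\ell\,\Big(\frac1{\epsilon\sqrt d}+\frac1{\sqrt m}\Big),$$

and let $\bar\delta=\hat\delta+e_n$ and $\underline\psi(k)=\hat\psi(k)-ke_n$. The constants $K_0$, $K(\rho)$ and $K_1$ are those of Lemmas 1–3 below. The certificate $\hat\theta(\mathcal A)$ is the infimum of $(\log L)^2$ and of the following numbers, taken over all scores $R$ on $\mathcal A$:

- $K(\rho)\bar\delta$, whenever $\kappa<\infty$ and there are $r_1\ge(1+\rho)\kappa r_0$ such that both events in (4) have subcohort frequency at least $\rho+e_n$;
- $K_1/k$, whenever $k\ge1$, $\underline\psi(k)>0$ and
$$\log(1/\bar\delta)\ge K_1\big[k+\log\{1/\underline\psi(k)\}\big]\log(2k/\epsilon).$$

Restricting the infimum to a single fitted score also gives a valid bound.

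## 3 Theoretical property

Conditions C1–C4 are listed in Appendix A. Unless stated otherwise, constants depend only on $L$. The first lemma shows that the lack of fit is estimable, uniformly over retained sets and scores.

**Lemma 1** *Assume C1–C3.*

*(i) Every score satisfies $\delta(R)\le K\Theta(R)^{1/2}$.*

*(ii) There is a constant $K_0$ such that, if $e_n<1$, the following holds with probability at least $1-\gamma$. For all $\mathcal A\in\mathcal S$, all scores $R$ on $\mathcal A$ and all $k\ge1$,*
$$|\hat\delta(R)-\delta(R)|\le e_n,\qquad|\hat\psi(k)-\psi(k)|\le ke_n,$$
*and the subcohort frequency of every interval of values of $R$ is within $e_n$ of its probability.*

The next two lemmas are converses to part (i). They show that a good fit forces a small error.

**Lemma 2** *Assume C1, C2 and C4 with $\kappa<\infty$. If $R$ is $\rho$-separated, then $\Theta(R)\le K(\rho)\delta(R)$, where $K(\rho)$ depends only on $L$ and $\rho$.*

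**Lemma 3** *Assume C1 and C2. There is a constant $K_1$ such that, if $k\ge1$, $\psi(k)>0$ and*
$$\log\{1/\delta(R)\}\ge K_1\big[k+\log\{1/\psi(k)\}\big]\log(2k/\epsilon),$$
*then $\Theta(R)\le K_1/k$.*

Lemma 3 places no restriction on the dependence between the missed signal and the retained covariates.

**Theorem 1** (The coverage property) *Assume C1–C3. For every $n$, $m$ and $p$, with probability at least $1-\gamma$, the inequality $\theta(\mathcal A)\le\hat\theta(\mathcal A)$ holds simultaneously for all $\mathcal A\in\mathcal S$ that satisfy C4. For $\kappa=\infty$ this means all $\mathcal A\in\mathcal S$.*

If $\mathcal S$ contains all nonempty sets of size at most $q$, then $\ell\le q+q\log(ep)+\log(1/\gamma)$, and $\mathcal A$ may be chosen from the data. By (2), every covariate with $\alpha_j^2E\{\operatorname{Var}(Z_j\mid Z_{-j})\}>\hat\theta(\mathcal A)$ has then been retained. This is a sure screening statement whose signal threshold is computed from the data. Since $\theta$ decreases as $\mathcal A$ grows, a long list from CWSIS is certified by any of its subsets that belongs to $\mathcal S$ and satisfies C4.

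**Theorem 2** (The rates of the certificate) *Assume C1–C3. With probability at least $1-\gamma$, the following hold for all $\mathcal A\in\mathcal S$ and all scores $R$ on $\mathcal A$.*

*(i) If $\kappa<\infty$ and $R$ is $\rho$-separated, then*
$$\hat\theta(\mathcal A)\le K\{\Theta(R)^{1/2}+e_n\},$$
*where $K$ depends only on $L$ and $\rho$.*

*(ii) Fix $a_0,b>0$. If $R$ is regular with constant $a_0$, $\Theta(R)\le d^{-b}$, $\ell\le d^{-b}\min(d,m)$ and $d\ge d_0$, then*
$$\hat\theta(\mathcal A)\le K\,\frac{\log(\epsilon^{-1}\log d)}{\log d},$$
*where $K$ and $d_0$ depend only on $L$, $a_0$ and $b$.*

We turn to optimality. Fix $\mathcal A=\{1,\dots,q\}$, a law for $W$, and a vector $\beta_0$ such that $R^0=\exp(\beta_0^TW)$ lies in $[2/L,L/2]$. Put

$$\Gamma=\operatorname{ess\,sup}R^0/\operatorname{ess\,inf}R^0.$$

Let $\mathcal P_\kappa$ be the class of all Cox models with $p$ covariates that satisfy C1–C4. A *complete model* is a member of $\mathcal P_\kappa$ in which $W$ has the given law and $V=R^0$, so that nothing has been missed. We now call any statistic $\tilde\theta$ a *certificate* if $P\{\theta(\mathcal A)\le\tilde\theta\}\ge1-\gamma$ throughout $\mathcal P_\kappa$.

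**Theorem 3** (The lower bounds) *Let $p\ge q+n^5$. Let $\tilde\theta$ be any certificate, even one that uses all $p$ covariates of all $n$ subjects. There is $c>0$, depending only on $L$, with the following property. For all sufficiently large $d$ and each choice of $r_n$ below, some complete model has $P(\tilde\theta\ge cr_n)\ge3/4-\gamma$.*

*(i) $r_n=\min\{1,1/(\epsilon\sqrt d)\}$.*

*(ii) If $\Gamma\le\kappa$, $r_n=\min\{1,\log(\epsilon^{-1}\log d)/\log d\}$.*

*(iii) If $\Gamma\le\kappa$ and $R^0\in c_0\mathbb Z$ almost surely for some $c_0>0$, $r_n=c_0$.*

If $\Gamma>\kappa$, then $R^0$ is $\rho$-separated for some $\rho$. Taking $R=R^0$ and $\mathcal S=\{\mathcal A\}$ in Theorem 2 gives the main conclusion.

**Corollary 1** (The sharp threshold) *Fix $L$, $q$, $\kappa$, $\gamma<1/2$, $\beta_0$ and the law of $W$. Let $d\to\infty$ and $p\ge q+n^5$. The smallest order that a certificate can achieve over the complete models is as follows, and $\hat\theta(\mathcal A)$ achieves it.*

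| Retained covariates | Subcohort size | Optimal order |
|---|---|---|
| $\Gamma>\kappa$ | $m\ge\epsilon^2d$ | $\min\{1,1/(\epsilon\sqrt d)\}$ |
| $\Gamma\le\kappa$, $R^0$ regular | $m\ge d^b$ for some $b>0$ | $\min\{1,\log(\epsilon^{-1}\log d)/\log d\}$ |
| $\Gamma\le\kappa$, $R^0$ lattice-valued | any | $1$ |

The last row includes $\beta_0=0$, where no active covariate is known. The critical case $\Gamma=\kappa$ falls on the slow side.

A heuristic explains the threshold. If $E(V\mid W)=R^0$, the hazard given $W$ is approximately $\lambda_0(t)R^0\{1-\Lambda_0(t)R^0v(W)\}$. Hazards stay proportional only if $v$ is proportional to $1/R^0$, which forces $v$ to vary by the factor $\Gamma$. When this is allowed, the missed signal can also be hidden at many higher orders.

The last theorem shows that the subcohort size in the first row cannot be reduced in general.

**Theorem 4** (The subcohort size) *Let $W$ be uniform on $\{0,1\}$, let $R^0=2^W$, and let $p\ge1+n^5$. There are $c,\epsilon_0>0$ such that, for $\epsilon\le\epsilon_0$ and large $n$, every certificate based on the case-cohort data satisfies*
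$$P\{\tilde\theta\ge c(m+\epsilon^4d)^{-1/2}\}\ge3/4-\gamma$$
*under some complete model.*

Take $\kappa<2$ and $\epsilon\le\epsilon_0$ in this example. For $m\ge\epsilon^4d$, the optimal order is then $\min\{1,1/(\epsilon\sqrt d)+1/\sqrt m\}$. If $\epsilon\to0$ and $\epsilon^2d\to\infty$, the full-cohort order is attainable if and only if $m$ is at least of order $\epsilon^2d$.

## 4 Conclusion

With bounded relative risks and independent censoring, case-cohort data can bound the signal that screening has missed, provided the retained covariates carry suitable variation in risk. Corollary 1 gives the optimal precision, and Theorem 4 shows how large a subcohort can be required.

Several issues remain. First, neither boundedness nor independent censoring can simply be dropped. If $V$ given $W$ is gamma with shape $R^0/\sigma^2$ and scale $\sigma^2$, the hazards given $W$ are exactly proportional for every $\sigma$. Next, suppose that $E(V\mid W)=R^0$ and that censoring has hazard $\lambda_0(t)(L+R^0-V)$. Then $(X,\Delta,W)$ has the same law as in a complete model with independent censoring at hazard $L\lambda_0(t)$. The individual-level model (1) is also assumed and not tested.

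Second, when $\Gamma\le\kappa$ we have not determined the optimal order for laws that are neither regular nor lattice-valued. Third, the lower bounds use dense coefficient vectors. They do not exclude faster rates when a bound on the sparsity or the $\ell_1$ norm of $\alpha$ is known. Finally, our constants are very conservative, and computing (3) is expensive for large $q$. The results concern attainable orders, and a practical calibration is left open.

## Appendix

### Appendix A: regularity conditions

The numbers $L\ge4$, $\epsilon\in(0,1]$ and $\kappa\in[1,\infty]$ are given.

**C1.** The subjects are independent and identically distributed, (1) holds, and $1/L\le V\le L$.

**C2.** $\Lambda_0$ is continuous, $\Lambda_0(0)=0$, and $\epsilon/L\le\Lambda_0(\tau)\le L\epsilon$.

**C3.** $C$ is independent of $(T,Z,V)$, $C\le\tau$ and $P(C=\tau)\ge1/L$. The subcohort is chosen independently of the cohort data and has $m\ge1$ members. We condition on its membership.

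**C4.** If $\kappa<\infty$, then $\log E(V\mid W)$ is affine in $W$, and $\operatorname{ess\,sup}v\le\kappa\operatorname{ess\,inf}v$.

Condition C3 covers both Bernoulli sampling and simple random sampling without replacement. The observed failure rate determines $\epsilon$ up to a constant factor, which is all that C2 requires.

### Appendix B: lemmas and proofs

The letter $K$ denotes constants that depend only on $L$ and may change from line to line. Put $U=V/R\in[L^{-2},L^2]$, so that $\Theta(R)\le L^4\operatorname{Var}(U)$. With $s=\Lambda_0(t)$,

$$\mu_t(H)=E\big[\{e^{-h(t)R}-e^{-sV}\}I(W\in H)\big].$$

Call a function of $W$ *elementary* if it is a product of bounded nonnegative monotone functions of $R$ and at most one such function of a linear form in $W$. Its *size* is the product of the suprema of the factors. For a linear combination $a=\sum_ic_ia_i$ of elementary functions, let $\|a\|$ be the infimum of $\sum_i|c_i|\operatorname{size}(a_i)$.

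Write each factor as $f=\int_0^{\sup f}I(f>u)\,du$. An intersection of half-lines in $R$ is an intersection of at most two half-spaces in $W$. Hence every finite signed measure $\nu$ satisfies

$$|\nu(a)|\le\|a\|\sup_{H\in\mathcal H}|\nu(H)|.\tag{5}$$

We first prove four auxiliary lemmas. In Lemmas 4 and 5 we assume C1 and C2, take any $\delta>\delta(R)$, and fix an $h$ for which the supremum in (3) is at most $\delta$.

For $0<\eta\le1/L$, choose $t$ with $\Lambda_0(t)=s=\eta\epsilon$. Put $c=h(t)/s$ and

$$Q_a(\eta)=\tfrac12E\{aR(U-c)^2\phi\},\qquad \phi=2\int_0^1(1-u)e^{usR(c-U)}\,du.$$

**Lemma 4** *There is $K$ such that the following hold whenever $0<\eta_1<\eta_2\le1/L$ and $\delta\le\eta_1/K$.*

*(i) For $\eta\in[\eta_1,\eta_2]$, we have $1/K\le c\le K$, $|\log\phi|\le K\eta$, and*
$$|E\{a(U-c)\}-sQ_a(\eta)|\le K\|a\|\delta/\eta.$$

*(ii) If $Ea=0$, then*
$$|\eta_2Q_a(\eta_2)-\eta_1Q_a(\eta_1)|\le K\|a\|\delta/\eta_1^2.$$

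*Proof* Taking $H$ to be the whole space gives $|E(1-e^{-hR})-E(1-e^{-sV})|\le\epsilon\delta$. The two expectations are within constant factors of $h=h(t)$ and of $s$, respectively. This bounds $c$, and hence $\phi$.

Put $x=\mu_t(ae^{hR}/R)/h$. By (5), $|x|\le K\|a\|\delta/\eta$. Taylor's formula gives

$$cx=s^{-1}E\big[aR^{-1}\{1-e^{sR(c-U)}\}\big]=E\{a(U-c)\}-sQ_a(\eta).\tag{6}$$

This proves (i).

For (ii), use subscripts $1$ and $2$ for quantities at $\eta_1$ and $\eta_2$. Then

$$x_1-x_2=\Big(\frac{\mu_{t_1}}{h_1}-\frac{\mu_{t_2}}{h_2}\Big)\Big(\frac{ae^{h_1R}}R\Big)+\frac1{h_2}\,\mu_{t_2}\Big(\frac{a(e^{h_1R}-e^{h_2R})}R\Big).$$

The function $|e^{h_1R}-e^{h_2R}|$ is monotone in $R$ and at most $K\epsilon$. The two terms of (3), together with (5), therefore give

$$|x_1-x_2|\le K\|a\|\epsilon\delta/\eta_1^2.$$

For $a=1$, (6) reads $c_j(1+x_j)=EU-s_jQ_1(\eta_j)$. Here $|x_j|\le1/2$ and $Q_1\le K$, so $|c_1-c_2|\le K\epsilon/\eta_1$. For $Ea=0$, (6) now yields

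$$|s_2Q_a(\eta_2)-s_1Q_a(\eta_1)|=|c_1x_1-c_2x_2|\le K\|a\|\epsilon\delta/\eta_1^2.$$

Dividing by $\epsilon$ completes the proof. $\square$

For an event $G=\{R\in\text{an interval}\}$ of positive probability, write $E_G$ and $\operatorname{Var}_G$ for conditional moments. Put $a_G=I_G/P(G)$ and $Q_G=Q_{a_G}$.

**Lemma 5** *For every such $G$, $\operatorname{Var}(U)\le K\{\operatorname{Var}_G(U)+\delta/P(G)\}$.*

*Proof* Since $U$ is bounded, we may assume that $\delta$ is below any fixed constant. The quantity $Q_G$ is within a constant factor of $\operatorname{Var}_G(U)+(E_GU-c)^2$. Since $|E_GU-c|\le K$, Lemma 4(i) gives

$$(E_GU-c)^2\le K\eta Q_G+K\delta/\{\eta P(G)\}.$$

So there are constants $\eta_2$ and $K'\ge1$ such that, for $\eta\le\eta_2$ and $\delta\le\eta/K$,

$$\operatorname{Var}_G(U)/K'\le Q_G(\eta)\le K'\operatorname{Var}_G(U)+K'\delta/\{\eta P(G)\}.$$

The same holds with $G$ replaced by the whole space. Take $\eta_1=\eta_2/(2K'^2)$. Lemma 4(ii) with $a=1-a_G$ gives

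$$\eta_2Q_1(\eta_2)-\eta_1Q_1(\eta_1)\le\eta_2Q_G(\eta_2)+K\delta/P(G).$$

The left side is at least $\eta_2\operatorname{Var}(U)/(2K')-K\delta$. The right side is at most $K\{\operatorname{Var}_G(U)+\delta/P(G)\}$. $\square$

**Lemma 6** *There is a constant $K_2$ with the following property. Let $V_0$ take values in $[1/L,L]$, put $f_0(z)=Ee^{-zV_0}$, and suppose that $\operatorname{Var}(V_0)>K_2/k$ for some $k\ge1$. Then there is an integer $N\in[1,k/L]$, depending only on $f_0$ and $k$, for which the following holds.*

*Let $V_1$ take values in $[1/L,L]$ and have transform $f_1$. Let $r\in[L^{-2},L^2]$, $s_0\in(0,1]$ and $J\ge k$. If*
$$|\log f_1-r\log f_0|\le\delta_1:=\{s_0/(2k)\}^{K_2J}\quad\text{on }[0,s_0],$$
*then $|\sin(\pi rN)|\le e^{-J}/4$.*

*Proof* The function $f_0$ is entire, with $f_0(0)=1$ and $|f_0(z)|\le e^{L|z|}$. Put $y=k/(12L^2)$.

*Step 1: $f_0$ has a zero in $|z|<y$.* Otherwise $\log f_0$ is analytic there, with real part at most $Ly$. By Carathéodory's inequality, its second Taylor coefficient $\operatorname{Var}(V_0)/2$ is then at most $2L/y$. This is false if $K_2\ge48L^3$.

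*Step 2: a circle on which $f_0$ is not too small.* This is the usual minimum modulus argument. By Jensen's formula on $|z|=8y$, there are at most $12Ly$ zeros $z_j$ in $|z|<4y$. Let

$$B(z)=\prod_j\frac{4y(z-z_j)}{16y^2-\bar z_jz}.$$

The function $4Ly-\log|f_0/B|$ is nonnegative and harmonic in $|z|<4y$, and it is at most $4Ly$ at the origin. Harnack's inequality gives $\log|f_0/B|\ge-8Ly$ on $|z|\le2y$.

On a circle $|z|=y'\le2y$, the $j$th factor of $B$ has modulus at least $\big|y'-|z_j|\big|/(6y)$. The average of the logarithm of this bound over $y'\in[y,2y]$ is at least $-\log(12e)$. Hence some $y'\in[y,2y]$ has

$$|f_0|\ge e^{-50Ly}\quad\text{on }|z|=y'.$$

Let $N$ be the number of zeros inside this circle. Then $1\le N\le12Ly=k/L$.

*Step 3: extrapolation.* Taking $V_0$ and $V_1$ independent, put

$$g(z)=f_1'f_0-rf_1f_0'=E\{(rV_0-V_1)e^{-z(V_0+V_1)}\}.$$

The second derivative of $\log f_1-r\log f_0$ is at most $K$ in modulus on $[0,s_0]$. A difference quotient with step $\sqrt{\delta_1}\le s_0/2$ bounds its first derivative by $K\sqrt{\delta_1}$. Thus $|g|\le K\sqrt{\delta_1}$ on $[0,s_0]$.

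Let $D=\lceil MJ\rceil$, where $M\ge14e^2L$ is a constant. For $|z|\le k$, the Taylor polynomial of $g$ of degree $D-1$ has error at most $2L^3(2eL|z|/D)^D$. By Bernstein's growth inequality, a polynomial of degree at most $D$ that is bounded by one on $[0,s_0]$ is bounded by $(4|z|/s_0+3)^D\le(7k/s_0)^D$ on $|z|\le k$. Therefore

$$\sup_{|z|\le k}|g|\le K\sqrt{\delta_1}\,(7k/s_0)^D+4L^3(14eLk/D)^D\le Ke^{-MJ},$$

provided $K_2$ is large in terms of $M$.

*Step 4: one turn around the circle.* Continue $\Psi=f_1f_0^{-r}$ once around $|z|=y'$, starting from the real branch at $z=y'$. Its initial value is at least $e^{-2Ly}$. By the argument principle, its final value is the initial value times $e^{-2\pi irN}$. Its derivative has modulus $|g||f_0|^{-r-1}$. Steps 2 and 3 give

$$2|\sin(\pi rN)|=|1-e^{-2\pi irN}|\le e^{Kk}\cdot Ke^{-MJ},$$

where $K$ does not depend on $M$. Since $J\ge k\ge1$, choosing first $M$ and then $K_2$ large finishes the proof. $\square$

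The next lemma turns an unmeasured frailty into a Cox model in which every covariate is measured. It applies to both full-cohort and case-cohort sampling.

**Lemma 7** *Let $\chi(w,u)\in[1/2,3/2]$ be measurable and, for each $w$, constant in $u$ on each of at most $\sqrt n$ intervals that partition $[0,1)$. Let $P_1$ be a law of $(W,V,T,C)$ satisfying C1–C4, with $V=\exp(\beta^TW)\chi(W,u)$ and $u$ uniform and independent of $W$. Let $P_0$ be the law of these variables in a complete model.*

*Suppose that, when $W$ is the only covariate recorded, the laws of the data under $P_0$ and $P_1$ are within $1/8$ in total variation. If $p\ge q+n^5$ and $n$ is large, then every certificate satisfies*
$$P\big[\tilde\theta\ge\tfrac49E_1\{\operatorname{Var}(\chi\mid W)\}\big]\ge3/4-\gamma$$
*under some complete model.*

*Proof* Give each subject an independent label $\iota$, uniform on $\{1,\dots,n^3\}$, and an independent uniform variable $u$. Define the bounded covariates

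$$Z_{(i,j)}=I(\iota=i)\log\chi(W,\,u+j/n^2\bmod1),\qquad i\le n^3,\ j\le n^2,$$

and set any remaining covariates to zero.

For a sequence $\mathbf j=(j_1,\dots,j_{n^3})$, consider the Cox model with coefficient $\beta$ on $W$, coefficient one on each $Z_{(i,j_i)}$, and zero elsewhere. Take the law of $W$, the baseline hazard and the censoring from $P_1$. For every $\mathbf j$, the vector $(W,V,T,C)$ has law exactly $P_1$. So the model lies in $\mathcal P_\kappa$, and

$$\theta(\mathcal A)=E_1\{\operatorname{Var}(\log\chi\mid W)\}\ge\tfrac49E_1\{\operatorname{Var}(\chi\mid W)\}.$$

Now draw $\mathbf j$ uniformly. The $n$ labels are distinct with probability at least $1-1/(2n)$. Given distinct labels and all values of $(W,u)$, the $n$ relative risks are independent. Each is within $\sqrt n/n^2$ in total variation of the law of $V$ given $W$ under $P_1$. This is because the fraction of grid points in any interval is within $n^{-2}$ of its length.

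The mixture is therefore within $o(1)$ of the following model: $(W,T,C)$ follows $P_1$, and the added covariates are generated from $W$ independently of the outcomes. Attach the added covariates to $P_0$ in the same way. This gives a complete model whose data are within $1/8+o(1)$ of the mixture. Coverage under every $\mathbf j$ proves the claim. $\square$

#### Proof of Lemma 1

(i) Take $c=\exp(E\log U)\in[L^{-2},L^2]$ and $h=c\Lambda_0$. Then $E|V-cR|\le K\Theta(R)^{1/2}$. With $s=\Lambda_0(t)$, we have $|\mu_t(H)|\le sE|V-cR|$ and

$$\big|\mu_t(H)-sE\{(V-cR)I(W\in H)\}\big|\le Ks^2E|V-cR|.$$

The term linear in $s$ cancels in the second part of (3). This proves (i).

(ii) We use a standard inequality (Devroye and Lugosi 2001, Chaps. 2–4). For $N$ independent and identically distributed observations and a class of sets of Vapnik–Chervonenkis dimension $\nu$, with probability at least $1-e^{-x}$, all empirical frequencies are within $K\{(\nu+x)/N\}^{1/2}$ of their probabilities. Intersections of at most five half-spaces in $q+1$ dimensions have $\nu\le Kq$.

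Since $e_n<1$, we have $d\ge K_0^2\ell$. By C1–C3, $\epsilon/K\le P(\Delta=1)\le K\epsilon$. By Bernstein's inequality, with probability at least $1-\gamma/4$, the number of cases is within $K\sqrt{d\ell}$ of its mean and so is of order $d$. Given the $\Delta_i$, the cases are independent and identically distributed.

Apply the inequality to the cases, to the cohort times and to the subcohort, with a union bound over $\mathcal S$. Write $N=E\hat N$, $S_X(t)=P(X\ge t)$, and $\hat P$ for the subcohort distribution. With probability at least $1-\gamma$,

$$\sup|\hat N-N|\le K\epsilon\sqrt{\ell/d},\qquad\sup|\bar Y-S_X|\le K\sqrt{\ell/n},\qquad\sup|\hat P-P|\le K\sqrt{\ell/m}.$$

The last supremum is over intersections of at most four half-spaces.

Let $\Lambda$ be the marginal cumulative hazard of $T$. Then $\Lambda(t)=\int_0^tS_X^{-1}\,N(du,\mathbb R^{|\mathcal A|})$ and $F(t,H)=\int_0^te^{-\Lambda}S_X^{-1}\,N(du,H)$. Both $1/S_X$ and $e^{-\Lambda}/S_X=1/P(C\ge\cdot)$ are monotone and at most $K$, and $\hat N$ has total mass at most $K\epsilon$. For large $K_0$, integration by parts gives first $\sup|\hat\Lambda-\Lambda|\le K\epsilon\sqrt{\ell/d}$ and then

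$$\sup|\hat F-F|\le K\epsilon\sqrt{\ell/d}.$$

This changes (3) by at most $K\sqrt\ell/(\epsilon\sqrt d)$.

The subcohort enters (3) through the functions $1-e^{-hR}$ and $h'(1-e^{-hR})-h(1-e^{-h'R})$, where $h=h(t)$ and $h'=h(t')$. Both vanish at $R=0$ and are monotone in $R$. The second has derivative $hh'(e^{-hR}-e^{-h'R})$. They are therefore bounded by $K\epsilon$ and $K\epsilon^3$, respectively. Writing them as integrals of indicators, as for (5), shows that the subcohort changes (3) by at most $K\sqrt{\ell/m}$.

Finally, for $u\le k$ the function $r\mapsto|\sin(\pi ur)|$ has total variation at most $\pi kL$ on $[0,L]$. This gives the bound for $\hat\psi$. Taking $K_0$ large proves (ii). $\square$

#### Proof of Lemma 2

Here constants may also depend on $\rho$. Take $\delta>\delta(R)$. As in Lemma 5, we may assume that $\delta$ is small. Put $\bar U=E(U\mid W)$ and $\bar v=\operatorname{ess\,sup}v\le L^4$.

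By C4, $\bar U$ is almost surely $R^{-1}$ times a monotone function of a linear form, and that function is bounded by $L$. Thus $\|\bar U-c\|\le K$. Also,

$$E\{(U-c)^2\mid W\}=(\bar U-c)^2+\bar U^2v.$$

Lemma 4(i) with $a=\bar U-c$ gives $E(\bar U-c)^2\le K\eta\{E(\bar U-c)^2+\bar v\}+K\delta/\eta$. So, for small $\eta$,

$$E(\bar U-c)^2\le K(\eta\bar v+\delta/\eta).\tag{7}$$

Let $G_0=\{R\le r_0\}$ and $G_1=\{R\ge r_1\}$ be as in (4). For either event $G$, (7) gives

$$E_G\{R|\bar U^2-c^2|v\}\le K\bar v(\eta\bar v+\delta/\eta)^{1/2}\le K(\eta^{1/2}\bar v+\eta^{-3/2}\delta).$$

Combining this with (7) and $\phi=1+O(\eta)$,

$$|2Q_G(\eta)-c^2E_G(Rv)|\le K(\eta^{1/2}\bar v+\eta^{-3/2}\delta).$$

By C4 and (4),

$$E_{G_1}(Rv)-E_{G_0}(Rv)\ge(r_1/\kappa-r_0)\bar v\ge\rho\bar v/L.$$

Put $a=a_{G_1}-a_{G_0}$. It follows that there are constants $\eta_2$ and $K'\ge1$ such that, for $\eta\le\eta_2$ and $\delta\le\eta/K$,

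$$\bar v/K'-K'\eta^{-3/2}\delta\le Q_a(\eta)\le K'\bar v+K'\eta^{-3/2}\delta.$$

Lemma 4(ii) with $\eta_1=\eta_2/(2K'^2)$ now yields $\bar v\le K\delta$. By (7) at $\eta_2$,

$$\operatorname{Var}(U)\le E(U-c)^2\le K(\bar v+\delta)\le K\delta.$$

Let $\delta$ decrease to $\delta(R)$. $\square$

#### Proof of Lemma 3

Put $J=k+\log\{1/\psi(k)\}\ge k$, $s_0=\epsilon/L$ and $w=\{\epsilon/(2k)\}^{K_3J}$, where $K_3$ is a large constant. If $K_1\ge4K_3$, the hypothesis gives $\delta(R)<\delta:=w^3$. Fix a corresponding function $h$.

Partition $[1/L,L]$ into at most $2L/w$ intervals of length at most $w$. Call an interval *heavy* if $R$ falls in it with probability at least $w^2$. The other intervals have total probability at most $2Lw<1$.

For a heavy interval $G$, pick $r_G\in G$ and put $f_G(s)=E_Ge^{-sV}$. For $s\le s_0$, choose $t$ with $\Lambda_0(t)=s$. Then

$$|f_G(s)-e^{-h(t)r_G}|\le\epsilon\delta/w^2+h(t)w\le Kw.$$

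Both terms on the left are at least $e^{-L^4}$, so their logarithms differ by at most $Kw$. Fix one heavy interval $G_0$ and eliminate $h(t)$. For every heavy $G$ and large $K_3$,

$$|\log f_G-(r_G/r_{G_0})\log f_{G_0}|\le Kw\le\{s_0/(2k)\}^{K_2J}\quad\text{on }[0,s_0].$$

Suppose that $\operatorname{Var}_{G_0}(V)>K_2/k$. Lemma 6 supplies one integer $N$ that serves all heavy intervals. With $u=N/r_{G_0}\in[1/L,k]$, we get $|\sin(\pi ur_G)|\le e^{-J}/4$ for each of them. Hence, for large $K_3$,

$$\psi(k)\le E|\sin(\pi uR)|\le e^{-J}/4+\pi kw+2Lw<e^{-J}\le\psi(k).$$

This is a contradiction, so $\operatorname{Var}_{G_0}(V)\le K_2/k$.

On $G_0$ we have $|U-V/r_{G_0}|\le L^3w$, so $\operatorname{Var}_{G_0}(U)\le K/k$. Also $\delta/P(G_0)\le w\le1/k$. Lemma 5 gives $\operatorname{Var}(U)\le K/k$. Enlarging $K_1$ completes the proof. $\square$

#### Proof of Theorem 1

We always have $\theta(\mathcal A)\le\operatorname{Var}(\log V)\le(\log L)^2$. If $e_n\ge1$, no other number enters the definition of $\hat\theta$.

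Otherwise, work on the event of Lemma 1(ii). There $\bar\delta\ge\delta(R)$ and $\underline\psi\le\psi$, and every $\rho$ used in the definition satisfies (4). By Lemma 2 or Lemma 3, each number entering the definition is at least $\Theta(R)\ge\theta(\mathcal A)$. $\square$

#### Proof of Theorem 2

On the event of Lemma 1(ii), $\bar\delta\le K\Theta(R)^{1/2}+2e_n$.

(i) If $e_n\le\rho/4$, then $\rho/2$ is admissible in the definition of $\hat\theta$, and the claim follows. Otherwise it follows from $\hat\theta\le(\log L)^2$.

(ii) If $\epsilon<d^{-b/4}$, the claim again follows from $\hat\theta\le(\log L)^2$. Otherwise $e_n$ and $\bar\delta$ are at most $Kd^{-b/4}$. Put

$$k=c\log d/\log(\epsilon^{-1}\log d)$$

for a small constant $c$. The case $k<1$ is trivial, so let $k\ge1$.

Since $k\le c\log d/\log\log d$, regularity gives $\underline\psi(k)\ge\psi(k)-2ke_n\ge\psi(k)/2$ for large $d$. Thus

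$$\big[k+\log\{1/\underline\psi(k)\}\big]\log(2k/\epsilon)\le K'c\log d,$$

where $K'$ depends only on $a_0$. Meanwhile $\log(1/\bar\delta)\ge(b/5)\log d$ for large $d$. So $k$ is admissible when $c$ is small, and $\hat\theta\le K_1/k$. $\square$

#### Proof of Theorem 3

Write $R=R^0$. Under $P_0$, take $\Lambda_0(t)=\epsilon t/\tau$ and $C=\tau$. We apply Lemma 7 with $\beta=\beta_0$, keeping the law of $W$ and the censoring unchanged.

In each construction $E(\chi\mid W)=1$, so $V=R\chi$ has a log-linear conditional mean and satisfies C1. The baseline $\Lambda_1$ under $P_1$ will lie between $\Lambda_0$ and $2\Lambda_0$, so C2 holds. We use the fact that the total variation distance between product laws is at most the square root of the sum of the $\chi^2$ divergences of their factors.

(i) Let $\chi=1\pm\sigma$ with equal probabilities, where $\sigma^2=c\min\{1,1/(\epsilon\sqrt d)\}$, and let $\Lambda_1=\Lambda_0$. Then $v=\sigma^2$ is constant, so C4 holds for every $\kappa$.

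For a failure at $s=\Lambda_0(t)$, the likelihood ratio is

$$\cosh(sR\sigma)-\sigma\sinh(sR\sigma)=1+O(\epsilon\sigma^2).$$

For a survivor it is $\cosh(\epsilon R\sigma)=1+O(\epsilon^2\sigma^2)$. Failures have probability $O(\epsilon)$, so the divergences sum to at most $Kn\epsilon^3\sigma^4\le Kc^2$. Lemma 7 applies when $c$ is small.

(ii) Let $\zeta$ follow the $k$-point Gauss quadrature law of $N(0,1)$, with $k\ge2$. It has the normal moments up to order $2k-1$, and $|\zeta|\le2\sqrt k$ (Szegő 1975). Put

$$\sigma^2=1/(16Lk),\qquad\chi=1+\sigma\zeta/\sqrt R.$$

Then $\chi\in[1/2,3/2]$ and $v=\sigma^2/R$. Condition C4 holds because $\Gamma\le\kappa$.

Let $\Lambda_1$ be the smaller root of $\Lambda_1-\sigma^2\Lambda_1^2/2=\Lambda_0$. With $s=\Lambda_1(t)$, the conditional survival functions under $P_1$ and $P_0$ differ by $e^{-sR}D(s)$, where

$$D(s)=Ee^{-s\sigma\sqrt R\zeta}-e^{\sigma^2Rs^2/2}$$

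and the expectation is over $\zeta$.

The Taylor coefficients of $D$ vanish below order $2k$. For $j\ge2k$, the $j$th coefficient of the first term is at most $L^j/j!\le\{eL/(2k)\}^j$ in modulus. That of the second term is zero for odd $j$, and for $j=2i$ it is $(\sigma^2R/2)^i/i!\le k^{-j}$. Hence, for $k\ge K$, the total variation distance for one subject is at most

$$\sup_R\int_0^{2\epsilon}\big|\{e^{-sR}D(s)\}'\big|\,ds\le K(K\epsilon/k)^{2k}.$$

Put $x=\log d$, $y=\log(\epsilon^{-1}\log d)$ and $k=\lceil M(1+x/y)\rceil$, where $M$ is a large constant. For large $d$,

$$\log\{k/(K\epsilon)\}\ge\log(1/\epsilon)+\log(1+x/y)\ge y/2.$$

The second inequality is immediate if $\log(1/\epsilon)\ge\log x$. Otherwise $y\le2\log x$, and so $\log(x/y)\ge\frac12\log x$. It follows that

$$2k\log\{k/(K\epsilon)\}\ge M(x+y)\ge M\log n.$$

The distance for $n$ subjects is thus at most $Kn^{1-M}$, which tends to zero. Also $k\le\sqrt n$ for large $d$. Lemma 7 gives a lower bound of order $1/k$, which is the order of $\min(1,y/x)$.

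(iii) Put $N=R/c_0$ and $\chi=1+(2N)^{-1}\sum_{i=1}^N\zeta_i$, where the $\zeta_i$ are independent symmetric signs. Then $v=c_0/(4R)$, so C4 holds because $\Gamma\le\kappa$. Moreover,

$$E(e^{-sV}\mid W)=e^{-Rg(s)},\qquad g(s)=s-c_0^{-1}\log\cosh(c_0s/2),$$

and $1/2\le g'\le1$ on $[0,\infty)$. With $\Lambda_1=g^{-1}(\Lambda_0)$, the laws of $(W,X,\Delta)$ under $P_0$ and $P_1$ coincide. The variable $\chi$ takes at most $L/c_0+1$ values given $W$, so Lemma 7 applies for large $n$. $\square$

#### Proof of Theorem 4

Take the baseline and censoring of $P_0$ as in the preceding proof. For small $a>0$, define

$$p_0=\tfrac12-a,\qquad p_1=\tfrac12+a,\qquad r=\frac{2p_0}{p_1},\qquad1+\sigma^2=\frac{1-4a^2}{1-6a}.$$

Under $P_1$, let $P(W=w)=p_w$ and $V=r^W(1\pm\sigma)$ with equal probabilities. Then C4 holds with $\kappa=1$, and $\sigma^2\ge5a$.

When the baseline cumulative hazard equals $s$, the probability that $W=w$ and failure has occurred is

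$$x_w(s)=p_w\{1-e^{-sr^w}\cosh(sr^w\sigma)\}.$$

These functions are smooth in $(a,s)$ near $(0,0)$, because $\cosh$ is even. Eliminating $s$ gives $x_1=\Phi_a(x_0)$, where $\Phi_a(x)$ is smooth in $(a,x)$ and

$$\Phi_a(x)=\frac{p_1r}{p_0}\Big\{x-\frac{(1+\sigma^2)(r-1)}{2p_0}x^2\Big\}+O(x^3)=2x-2x^2+O(x^3).$$

The case $a=0$ is $P_0$, for which $\Phi_0(x)=2x-2x^2$. So $\Phi_a-\Phi_0$ vanishes at $a=0$, and it vanishes to second order at $x=0$ for every $a$. Consequently,

$$|\Phi_a'(x)-\Phi_0'(x)|\le Kax^2.$$

Choose the baseline under $P_1$ so that $P(T\le t,W=0)$ is the same as under $P_0$ for all $t\le\tau$. For small $a$ and $\epsilon$, this baseline satisfies C2. The likelihood ratio is then one for a case with $W=0$, and $1+O(a\epsilon^2)$ for a case with $W=1$. The probability of being a non-case changes by $O(a\epsilon^3)$.

A subject outside the subcohort therefore contributes a $\chi^2$ divergence of $O(a^2\epsilon^5)$. For a subcohort member, $W$ is also seen when no failure occurs. The two corresponding probabilities are bounded below and change by $O(a)$, so such a subject contributes $O(a^2)$.

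The divergences sum to at most $Ka^2(\epsilon^4d+m)$. Take $a=c(m+\epsilon^4d)^{-1/2}$ with $c$ small, and apply Lemma 7. $\square$
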